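# Local Stability Limits for Linear Model Predictive Controllers Called Faster Than Their Model Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Model Predictive Controller (MPC) with model step $h$ is often called $k$ times per step. We ask when this preserves local stability, for linear plants, quadratic costs, the Riccati terminal penalty and constraints that are inactive near the origin. The plant matrix $A$ is measured in the coordinates defined by the state weight. If the nuclear norm of $hA$ is below an absolute constant, the loop is stable for every input matrix, input weight and $k$. This is optimal up to the constant: in every dimension $n\ge2$, some design with $h\|A\|<6/n$ is unstable for all $k\ge2$. For designs of sufficiently low gain, the limit on $h\|A\|$ does not depend on the dimension, and we determine it exactly. It is the Nyquist value $\pi$ for $k=2,3,4$, is smaller for every $k\ge5$, and tends to $2.331\ldots$ For such designs, delaying the input by about half a model step restores the whole range below $\pi$.

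## I. Introduction

The parallel-Switched MPC (pSMPC) of Niepötter, Grimm and Cunis [1] lets a supervisor choose among several MPCs acting on one plant. Its guarantees assume that each input is held for one step of the prediction model. In the numerical example of [1], however, the model step is $0.05$ s and every MPC is called every $0.01$ s. Each input is therefore withdrawn after a fifth of the time for which it was optimized.

More frequent feedback looks harmless, but the remainder of the previous plan no longer lies on the prediction grid, and the usual Lyapunov argument is lost. The supervisor's switching condition gives no protection, because it holds trivially when no switch occurs. Since a pSMPC deliberately contains very different tunings, a condition covering many tunings at once is desirable. This work asks how fine the model step must be for the faster calls to be safe.

### A. Literature Review

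The closest work is that of Gautam and Nicotra [2], who call this practice *hypersampled* MPC. They obtain stability of a given constrained problem when its discretization is sufficiently fine. A small sampling time plays a similar role for suboptimal MPC in [3]. Holding the input for several model steps is treated in [4]. Results on aperiodic sampling and jitter [5], [6] analyze or design a loop for a given plant. For PID controllers with backward differences, [7] shows that fast sampling alone does not ensure stability. To our knowledge, no earlier result gives limits for faster calls that are uniform over plants and weights, with matching counterexamples.

We use the return difference identity of the linear-quadratic regulator (LQR). The condition $\operatorname{Re}g>1/2$ below is the classical LQR margin for a complex loop gain $g$ [8], [9]; see [10] for discrete time. These margins do not apply directly, since a change of rate is not a perturbation at the input of the design model. Most of our work goes into bounding the difference independently of the dimensions. One of the tools is the perturbation determinant [11].

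### B. Contribution

Theorem 1 treats arbitrary tunings. It shows that the safe model step is governed by the sum of the singular values of $A$, and that no dimension-free bound on the largest one suffices. Proposition 1 shows that the latter remains true for open-loop stable plants. Theorem 2 treats low-gain tunings and gives the exact limit for each $k$. The factor five used in [1] turns out to be the first for which this limit lies below the Nyquist frequency. Corollary 1 transfers the sufficient conditions to the supervised scheme. All statements about the constrained MPC are local.

Section II fixes the setting, Section III contains the results and proofs, and Section IV evaluates an example.

## II. Preliminaries

**Notation.** We write $|x|$ for the Euclidean norm and $|x|_M^2=x^HMx$. The spectral norm, the nuclear norm (sum of singular values) and the spectral radius are $\|\cdot\|$, $\|\cdot\|_*$ and $\operatorname{spr}$. Scalars also denote multiples of the identity. Constants $C$ may change from line to line. We use three standard facts:

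- $|\det(I+M)-1|\le e^{\|M\|_*}-1$.
- $\|\operatorname{adj}M\|$ is the product of all singular values of $M$ but the smallest.
- $\|f(M)\|\le\max_{|\lambda|\le\|M\|}|f(\lambda)|$ for $f$ holomorphic on that disc (von Neumann's inequality).

### A. Control Structure

The plant is $\dot x=Ax+Bu$ with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. For $h>0$ and an integer $k\ge1$, let
$$\Phi_k=e^{Ah/k},\qquad \Gamma_k=\int_0^{h/k}e^{At}B\,dt .$$
The MPC predicts with $(\Phi,\Gamma)=(\Phi_1,\Gamma_1)$ over any horizon. Its stage cost is $|x|_Q^2+|u|_R^2$ and its terminal penalty is $|x|_P^2$. The following is assumed throughout.

**Assumption 1.** The pair $(\Phi,\Gamma)$ is stabilizable, $Q$ and $R$ are positive definite, and $P$ is the stabilizing solution of the discrete algebraic Riccati equation. The state, input and terminal constraint sets contain the origin in their interiors.

Near the origin the unconstrained minimizer is feasible, so the MPC returns $u=-Kx$, where
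$$K=U^{-1}\Gamma^TP\Phi,\qquad U=R+\Gamma^TP\Gamma .$$

**Definition 1.** The *fast loop* is $x_{j+1}=\Psi_kx_j$ with $\Psi_k=\Phi_k-\Gamma_kK$. It is *stable* if $\operatorname{spr}\Psi_k<1$ and *unstable* if $\operatorname{spr}\Psi_k>1$.

These two cases imply local exponential stability and instability, respectively, of the MPC called $k$ times per model step. For $k=1$ the loop is always stable. We describe a design by
$$A_Q=Q^{1/2}AQ^{-1/2},\qquad \tau=\operatorname{tr}(R^{-1}\Gamma^TP\Gamma),$$
and call $\tau$ its *gain index*.

### B. Linear-Quadratic Identities

The following facts are standard [12]. The optimal infinite-horizon cost from $x$ is $|x|_P^2$, and for all complex $x,u$,
$$|x|_Q^2+|u|_R^2+|\Phi x+\Gamma u|_P^2-|x|_P^2=|u+Kx|_U^2. \tag{1}$$
Let $G(z)=(z-\Phi)^{-1}\Gamma$ and $F=I+KG$, so that $\det F=\det(z-\Psi_1)/\det(z-\Phi)$. Inserting $x=G(z)u$ in (1) gives, away from the poles,
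$$F(1/z)^TUF(z)=R+G(1/z)^TQG(z), \tag{2}$$
$$F(z)^HUF(z)\succeq R\qquad(|z|\ge1). \tag{3}$$
For $m=1$, the matrix determinant lemma gives
$$1+\tau=\frac UR=\frac{\det\Phi}{\det\Psi_1},\qquad \det\Psi_k=(1-K\Phi_k^{-1}\Gamma_k)\det\Phi_k. \tag{4}$$
Thus $\log(1+\tau)/h$ is the total damping that the design adds to the poles. If $m=1$ and all eigenvalues of $\Phi$ lie outside the unit circle, (2) shows that the eigenvalues of $\Psi_1$ tend to their reciprocals as $R\to\infty$.

In all lemmas and proofs we rescale time and state so that $h=1$ and $Q=I$. In the lemmas and the proofs of stability we also rescale the input so that $U=I$. This leaves $\tau$ unchanged and gives
$$K=\Gamma^TP\Phi,\quad R=I-\Gamma^TP\Gamma,\quad P\succeq I,\quad \operatorname{tr}\Gamma^TP\Gamma\le\tau. \tag{5}$$
Finally, let $\operatorname{spr}A<r<\pi$ and let $f$ be holomorphic on $|\lambda|\le r$. The exponential is injective on this disc, so Cauchy's formula gives
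$$Kf(A)\Gamma=\frac1{2\pi i}\oint_{|\lambda|=r}f(\lambda)\,\big(F(e^\lambda)-I\big)\,e^\lambda\,d\lambda. \tag{6}$$

## III. Main Results

We allow a delay of $\ell\ge0$ calls, that is, $x_{j+1}=\Phi_kx_j-\Gamma_kKx_{j-\ell}$. Unless stated otherwise, $\ell=0$.

**Definition 2.** A *critical mode* is a triple $(s,x,u)$ with $\operatorname{Re}s\ge0$, $|\operatorname{Im}s|\le k\pi$ and $x\ne0$ such that, for $w=e^{s/k}$,
$$(w-\Phi_k)x=\Gamma_ku,\qquad w^\ell u=-Kx .$$

The loop is stable exactly when it has no critical mode.

### A. Energy Balance of a Critical Mode

Put $z=e^s$ and
$$g(s)=\frac{k(1-e^{-s/k})}{1-e^{-s}},\qquad f_s(\lambda)=\frac{e^{\lambda/k}-1}{(e^\lambda-1)(w-e^{\lambda/k})},\qquad d_s(\lambda)=f_s(\lambda)-\frac{g(s)}{z-e^\lambda}.$$
The function $f_s$ is holomorphic for $|\lambda|<\min(|s|,\pi)$. If $|s|<\pi$, the residues of the two terms of $d_s$ at $\lambda=s$ cancel, so $d_s$ is holomorphic for $|\lambda|<\pi$. Moreover, $g(0)=1$ and $d_0\equiv0$.

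**Lemma 1.** *Let $\operatorname{spr}A<\pi$ and let $(s,x,u)$ be a critical mode. Then $u\neq0$. If $|s|>\operatorname{spr}A$, then*
$$\big(w^\ell+Kf_s(A)\Gamma\big)u=0. \tag{7}$$
*If $|s|<\pi$, put $\tilde x=x-d_s(A)\Gamma u$, $\Delta=Kd_s(A)\Gamma$ and $g=g(s)$. Then*
$$(z-\Phi)\tilde x=g\Gamma u,\qquad K\tilde x=-(w^\ell+\Delta)u, \tag{8}$$
$$|\tilde x|^2+|g|^2|u|_R^2+(|z|^2-1)|\tilde x|_P^2=|(g-w^\ell-\Delta)u|^2. \tag{9}$$

*Proof.* If $u=0$, then $\Psi_1x=zx$, which contradicts $\operatorname{spr}\Psi_1<1$.

We have $\Gamma_k=E(A)\Gamma$ with $E(\lambda)=(e^{\lambda/k}-1)/(e^\lambda-1)$. For $|s|>\operatorname{spr}A$ this gives $x=f_s(A)\Gamma u$, and (7) follows.

Let $S(\lambda)=\sum_{j<k}w^{k-1-j}e^{j\lambda/k}$. Then $(z-\Phi)x=S(A)E(A)\Gamma u$, while $(z-e^\lambda)d_s(\lambda)=S(\lambda)E(\lambda)-g$. This proves the first equation in (8), and the second holds by definition. Applying (1) to $(\tilde x,gu)$ gives (9). ∎

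Faster calls therefore act as a complex loop gain $g$ together with a remainder $\Delta$. The next two subsections bound this remainder.

### B. Arbitrary Tunings: A Nuclear Norm Limit

The matrix $P$ can be arbitrarily large when the plant is barely stabilizable. The next lemma bounds it in the directions that matter.

**Lemma 2.** *Let $\|A\|_*\le\eta$ with $0<\eta\le1/60$, and put $\Lambda=\Phi-I$. With an absolute constant $C$, for all $v\in\mathbb C^m$ and $j\ge1$,*
$$|v|^2\le C\big(|v|_R^2+|\Gamma v|^2\big),\qquad \|P^{1/2}\Lambda^j\Gamma\|\le C^j\eta^{j-1/2}. \tag{10}$$

*Proof.* We construct a scalar filter that cancels the unstable poles of the plant, and use it to steer $\Lambda^j\Gamma v$ to the origin. Write $\delta=z-1$.

*Step 1: a damped resolvent.* Let
$$D=(\Lambda^T\Lambda)^{1/2}+(\Lambda\Lambda^T)^{1/2}+(\eta/n)I .$$
Since $\|\Lambda\|_*\le2\eta$, we have $\operatorname{tr}D\le5\eta$. The singular value decomposition gives $|x^H\Lambda x|\le\frac12x^HDx$.

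Let $|z|\ge1$, $|x|=1$ and $\alpha=x^HDx\in(0,1]$. Then $|\delta+\alpha|\ge\alpha$, and hence also $|\delta+\alpha|\ge|\delta|/2$. Therefore
$$|x^H(z-\Phi+D)x|\ge\tfrac12|\delta+\alpha|\ge\max(\alpha/2,|\delta|/4).$$
So $H=(z-\Phi+D)^{-1}$ is holomorphic for $|z|\ge1$. Applying the estimate to normalized vectors $Hv$ and $H^Hv$ gives
$$\|\delta H\|\le4,\qquad |\delta|\,\|D^{1/2}H\|^2\le8,\qquad |\delta|\,\|HD^{1/2}\|^2\le8. \tag{11}$$

*Step 2: the filter.* Put $\Sigma=I-D^{1/2}HD^{1/2}$ and $b=\det\Sigma$, so that $b(\infty)=1$. All further estimates are on $|z|=1$, where $2\operatorname{Re}\delta=-|\delta|^2$. For $y\in\mathbb C^n$ and $x=HD^{1/2}y$,
$$|\Sigma y|^2=|y|^2+|\delta|^2|x|^2+2\operatorname{Re}x^H\Lambda x-x^HDx\le|y|^2+16\,y^HDy .$$
The product of any subfamily of the singular values of $\Sigma$ is thus at most $\det(I+16D)^{1/2}\le e^{40\eta}\le2$. Hence $|b|\le2$ and $\|\operatorname{adj}\Sigma\|\le2$. By the Woodbury identity,
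$$T:=\delta\, b\,(z-\Phi)^{-1}=\delta\big(bH+HD^{1/2}(\operatorname{adj}\Sigma)D^{1/2}H\big).$$
So $T$ is holomorphic for $|z|\ge1$, and $\|T\|\le24$ by (11).

Also $\|I-\Sigma\|_*\le20\eta/|\delta|$. We have $|1-b|\le3\|I-\Sigma\|_*$, by the determinant bound if this norm is at most one, and by $|b|\le2$ otherwise. Thus $\kappa=\delta(1-b)$ satisfies $|\kappa|\le\rho:=60\eta$. Note that $\|\Lambda\|\le\rho\le1$.

*Step 3: the inputs.* Let $q_0=1-\delta b/z$ and $q_j=\kappa^j(1-b)$ for $j\ge1$. These real rational functions are stable and strictly proper, with $|q_0|\le5$ and $|q_j|\le3\rho^j$.

Start the prediction model at $\Lambda^j\Gamma v$ and apply the input with $\sum_tu_tz^{-t-1}=-q_j(z)v$. The state has the transform $X_j\Gamma v$, where $X_j=(z-\Phi)^{-1}(\Lambda^j-q_j)$. Since $(z-\Phi)^{-1}(\Lambda-\kappa)=T-I$,
$$X_0=T/z,\qquad X_j=(T-I)\sum_{l<j}\Lambda^l\kappa^{j-1-l}+\kappa^{j-1}(1-b)T\quad(j\ge1).$$
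All $X_j$ are therefore stable, and $\|X_0\|\le24$. For $j\ge1$ we obtain $\|X_j\|\le97j\rho^{j-1}$. Where $|\delta|\ge2\rho$, the definition of $X_j$ also gives $\|X_j\|\le8\rho^j/|\delta|$. The mean of $\|X_j\|^2$ over the circle is thus at most $Cj^2\rho^{2j-1}$.

The optimal cost does not exceed the cost of this input. By Parseval's identity,
$$|\Gamma v|_P^2\le C(|v|_R^2+|\Gamma v|^2),\qquad |\Lambda^j\Gamma v|_P^2\le Cj^2\rho^{2j-1}(|v|_R^2+|\Gamma v|^2).$$
Now (10) follows from $|v|_R^2+|\Gamma v|^2\le|v|_R^2+|\Gamma v|_P^2=|v|^2$. ∎

**Theorem 1.**

*(i) There is an absolute constant $c>0$ such that the fast loop is stable for every $k$ whenever $h\|A_Q\|_*\le c$.*

*(ii) For every $n\ge2$ there is a design with $m=1$, $Q=I$, diagonal $A$ and $h\|A\|<6/n$ whose fast loop is unstable for every $k\ge2$.*

*Proof of (i).* Let $\|A\|_*\le\eta$. Fix $r\in(0,1]$ and let $f$ be holomorphic with $|f|\le M$ on $|\lambda|\le r$. Expand $e^\lambda f(\lambda)$ in powers of $\zeta=e^\lambda-1$. Cauchy's estimate on $|\zeta|=r/2$ bounds the $j$-th coefficient by $2M(2/r)^j$. By (5) and (10), for $\eta$ small in terms of $r$,
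$$\|Kf(A)\Gamma-f(0)\Gamma^TP\Gamma\|\le C_rM\sqrt\eta. \tag{12}$$
Suppose that there is a critical mode. The constants below do not depend on $k$.

*Low frequencies.* For $|s|\le1$ and $|\lambda|=2$, the quantities $k|w-e^{\lambda/k}|$, $|z-e^\lambda|$ and $|e^\lambda-1|$ are bounded away from zero, while $k|e^{\lambda/k}-1|$ and $|g(s)|$ are bounded. The Schwarz lemma in $s$ and the maximum principle in $\lambda$ give
$$|g(s)-1|\le C|s|,\qquad |d_s(\lambda)|\le C|s|\qquad(|s|\le1,\ |\lambda|\le2).$$
By (12) with $r=1$, we get $\|\Delta\|\le C|s|$. By (8), $|g||\Gamma u|\le C|\tilde x|$. Hence (10) and (9) yield
$$|g|^2|u|^2\le C\big(|g|^2|u|_R^2+|\tilde x|^2\big)\le C|s|^2|u|^2 .$$
Since $u\ne0$, this forces $|s|>s_0$ for an absolute constant $s_0\in(0,1]$.

*High frequencies.* In the half-strip of Definition 2 we have $k|w-1|\ge2|s|/\pi\ge 2s_0/\pi$. For $|\lambda|\le s_0/4$ we have $k|e^{\lambda/k}-1|\le s_0/2$. So $f_s$ is bounded on this disc by an absolute constant. Since $|w|\ge1$,
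$$\operatorname{Re}f_s(0)=\operatorname{Re}\frac1{k(w-1)}\ge-\frac12 .$$
As $0\preceq\Gamma^TP\Gamma\preceq I$, (7) and (12) with $r=s_0/4$ give
$$0=\operatorname{Re}\,u^H\big(I+Kf_s(A)\Gamma\big)u\ge\big(\tfrac12-C\sqrt\eta\big)|u|^2 .$$
This is impossible for $\eta$ below an absolute constant. ∎

*Proof of (ii).* Let $A=\operatorname{diag}(\lambda_j)$ with distinct $\lambda_j\in(0,6/n)$, and let $B=(1,\dots,1)^T$. For large $R$, the eigenvalues $p_j$ of $\Psi_1$ are real and close to $e^{-\lambda_j}$. Put $\beta=\sum_j(e^{\lambda_j}-p_j)$.

Choose the $\lambda_j$ close to $6/n$ and then $R$ large. Then $\operatorname{tr}A$ is close to $6$, and $\beta$ is close to $2n\sinh(6/n)\in(12,4\sinh3]$. Since $4\sinh3<e^4$, we can arrange
$$\beta>1,\qquad \operatorname{tr}A>2+\log\beta. \tag{13}$$

Let $t=1/k\le1/2$ and $c_t=\sin(\pi t)/\pi$. We have $\Phi_k^{-1}\Gamma_k=(I-\Phi^{-t})(\Phi-I)^{-1}\Gamma$. Applying the formula $\mu^{-t}=c_t\int_0^\infty r^{-t}(r+\mu)^{-1}dr$ to $1$ and to $\Phi$ gives
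$$1-K\Phi_k^{-1}\Gamma_k=c_t\int_0^\infty\frac{r^{-t}F(-r)}{1+r}\,dr .$$
Here
$$F(-r)=\prod_j\frac{r+p_j}{r+e^{\lambda_j}}\ge\max\Big(0,\,1-\frac\beta{1+r}\Big).$$
Substituting $y=1/(1+r)$ and dropping a factor $(1-y)^{-t}\ge1$, we obtain
$$1-K\Phi_k^{-1}\Gamma_k\ge c_t\int_0^{1/\beta}y^{t-1}(1-\beta y)\,dy=\frac{\sin\pi t}{\pi t}\,\frac{\beta^{-t}}{1+t}\ge(e^2\beta)^{-t}.$$
The last step uses $1+t\le e^t$ and $\sin(\pi t)/(\pi t)\ge e^{-t}$. The latter holds at $t=0$ and $t=1/2$, and in between by log-concavity. By (4) and (13),
$$\det\Psi_k\ge\exp\big((\operatorname{tr}A-2-\log\beta)/k\big)>1. \qquad\blacksquare$$

**Remark 1.** For plants of order $n\ge2$, the best bound on $h\|A_Q\|$ that is safe for all tunings lies between $c/n$ and $6/n$. In particular, the nuclear norm in (i) cannot be replaced by the spectral or the Frobenius norm.

The plants in (ii) are open-loop unstable, but the order $1/n$ does not depend on this.

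**Proposition 1.** *For every $k\ge2$ there is a constant $C_k$ such that, for all large $n$, some design with $m=1$, $Q=I$, Hurwitz $A$ and $h\|A\|\le C_k/n$ has an unstable fast loop.*

*Proof.* Let $N$ be the lower shift matrix and $\eta=a/n$, with $a$ to be chosen. Take $A=\eta N$, $B=e_1$ and $R=\eta^{-2}$. It suffices to prove instability for this design, since it persists when a small multiple of $I$ is subtracted from $A$.

For large $n$ we have $\|\Phi-I\|\le2\eta$ and $|\Gamma|\le2$. If $|p|<1$ and $|p-1|\ge5\eta$, then $|G(1/p)^TG(p)|\le4/(9\eta^2)<R$. By (2), the eigenvalues $p_j$ of $\Psi_1$, which are nonzero by (4), therefore satisfy $|p_j-1|<5\eta$. Put $\beta_n=\sum_j(1-p_j)\le5a$. As $n\to\infty$,
$$F(z)=e^{\beta_n/(z-1)}+o(1)\ \text{ on }|z-1|=\tfrac12,\qquad \log(1+\tau)=\beta_n+o(1). \tag{14}$$

We next bound $\beta_n$ from below. By (2) and Jensen's formula, $\log(1+\tau)$ is the mean of $\log(1+|G|^2/R)$ over the unit circle. The last entry of $G(e^{i\omega})$ is $\eta^{n-1}$ times the Taylor coefficient of $\lambda^{n-1}$ in
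$$\frac{e^\lambda-1}{\lambda(e^{i\omega}-e^\lambda)} .$$
For $0<|\omega|\le\eta/2$, this function is uniformly bounded on $|\lambda|=1$. Its only pole inside is $i\omega$, with a residue of modulus close to one. The coefficient thus has modulus at least $|\omega|^{-n}/2$, and $|G|^2/R\ge4^{n-1}\ge e^n$ on this arc. Hence $\liminf\beta_n\ge a/(2\pi)$.

Put $y(t)=1+K\int_0^te^{Ar}B\,dr$. By Cauchy's formula and (14), for fixed $t>0$,
$$y(t)=1+\frac1{2\pi i}\oint_{|z-1|=1/2}\frac{z^t-1}{z-1}F(z)\,dz=Y_{\beta_n}(t)+o(1),\qquad Y_\beta(t)=\sum_{j\ge0}\binom tj\frac{\beta^j}{j!}.$$
This is Kummer's function ${}_1F_1(-t;1;-\beta)$. It satisfies $Y_\beta(t)\sim\beta^t/t!$ as $\beta\to\infty$, with $t!$ defined by the gamma function [13].

Now let $t=1/k$. Every $\mu$ with $|\mu|\le1$ satisfies $|1-\mu|^2\le2\operatorname{Re}(1-\mu)$. So $\operatorname{spr}\Psi_k\le1$ implies $\operatorname{tr}[(I-\Psi_k)^2]\ge-2\operatorname{tr}(I-\Psi_k)$. Since $\Phi_k-I$ is nilpotent, $K\Gamma_k=y(t)-1$ and $K\Phi_k\Gamma_k=y(2t)-y(t)$, this reads
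$$2y(2t)\le y(t)^2+4y(t)-3. \tag{15}$$
For $t\le1/2$ we have $2(t!)^2/(2t)!\ge2\cdot0.88^2>1$. Hence $Y_\beta$ violates (15) for all $\beta\ge\beta_0$, where $\beta_0>0$ depends on $k$. Choose $a=4\pi\beta_0$. For large $n$, $\beta_n$ lies in the compact interval $[\beta_0,5a]$, so $y$ violates (15) too. ∎

### C. Low-Gain Tunings: The Exact Limit

For $\theta>0$ and $\gamma\in(0,1/2]$, consider the condition
$$\big(h\|A_Q\|\le\theta\ \text{ and }\ \tau\le\gamma\big)\qquad\text{or}\qquad\big(h\operatorname{spr}A\le\theta\ \text{ and }\ \tau\le\gamma^n\big). \tag{16}$$
The first alternative does not involve the dimensions. The second restricts only the eigenvalues of $A$.

By (5) and (1) with $u=0$, we have $|Kx|^2\le\tau|\Phi x|_P^2\le\tau(|x|_P^2+|Kx|^2)$. So (16) implies
$$|Kx|^2\le2\tau|x|_P^2,\qquad |\Phi x|_P^2\le2|x|_P^2. \tag{17}$$

**Lemma 3.** *Let $\theta<r<\pi$ and $\varepsilon>0$. There is $\gamma=\gamma(\theta,r,\varepsilon)>0$ such that (16) implies*
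$$\|Kf(A)\Gamma\|\le\varepsilon\max_{|\lambda|=r}|f(\lambda)|$$
*for every $f$ holomorphic on $|\lambda|\le r$.*

*Proof.* By (6), it suffices to make $F-I$ small on the curve $\mathcal C=\{e^\lambda:|\lambda|=r\}$.

Under the second alternative of (16), $|\det(z-\Phi)|\ge C^{-n}$ on $\mathcal C$. By (17) and the adjugate formula, $(z-\Phi)^{-1}$ has norm at most $C^n$ with respect to $|\cdot|_P$. Then (5) and (17) give $\|F-I\|\le2\tau C^n\le2(\gamma C)^n$, which suffices.

Assume the first alternative. Let $\Omega$ be the complement of $\{e^\lambda:|\lambda|\le\theta\}$ in the Riemann sphere. It is connected, contains $\mathcal C$, $0$ and $\infty$, and is invariant under $z\mapsto1/z$. The estimates below hold on each compact subset of $\Omega$ for small $\tau$, with constants that depend only on that subset and on $\theta$.

Von Neumann's inequality bounds $\|(z-\Phi)^{-1}\|$, and $\operatorname{tr}\Gamma^T\Gamma\le\tau$ by (5). Hence (2) gives
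$$\|F(1/z)^TF(z)-I\|_*=O(\tau). \tag{18}$$
So $\varphi=\log|\det F|$ is harmonic near the compact set, and $\varphi(z)+\varphi(1/z)=O(\tau)$.

On the whole exterior $|z|>1$, the function $\varphi$ is superharmonic, because $\det F$ has no zeros there. It satisfies $\varphi(\infty)=0$ and, by (3), $\varphi\ge\frac12\log\det R\ge-\tau$. The mean of $|\varphi|$ over each circle $|z|=\text{const}>1$ is therefore at most $2\tau$. Together with the reflection relation, this bounds the local $L^1$ norms of $\varphi$ on $\Omega$ by $O(\tau)$. The mean value property then gives $\varphi=O(\tau)$ on compact subsets.

For $|z|\ge1$, the singular values of $FR^{-1/2}$ are at least one by (3), and their product is $1+O(\tau)$. So all singular values of $F$ are $1+O(\tau)$. By (18), the same holds for $|z|<1$.

Fix a connected open neighborhood of $\mathcal C\cup\{\infty\}$ with compact closure in $\Omega$. For a unit vector $v$, the harmonic function $1+C\tau-\operatorname{Re}v^HFv$ is nonnegative there and equals $C\tau$ at $\infty$. By Harnack's inequality it is $O(\tau)$ on $\mathcal C$. Thus, on $\mathcal C$,
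$$|Fv-v|^2=|Fv|^2-2\operatorname{Re}v^HFv+1=O(\tau). \qquad\blacksquare$$

It remains to examine $g$. For $|\omega|\le\pi$,
$$g(i\omega)=\frac{k\sin(\omega/2k)}{\sin(\omega/2)}\,e^{i\omega(k-1)/2k},\qquad \operatorname{Re}g(i\omega)=\frac k2\left(1-\frac{\sin\big((\frac12-\frac1k)\omega\big)}{\sin(\omega/2)}\right). \tag{19}$$
For $k=2$ the real part equals one. For $k\ge3$ it decreases strictly on $[0,\pi]$, because $x\cot x$ is decreasing. It runs from $1$ to $\frac k2(1-\cos\frac\pi k)$. This final value exceeds $1/2$ for $k=3,4$, and is at most $\pi^2/(4k)<1/2$ for $k\ge5$.

**Definition 3.** Let $\theta_k=\pi$ for $k=2,3,4$. For $k\ge5$, let $\theta_k$ be the unique solution in $(0,\pi)$ of $\operatorname{Re}g(i\theta)=1/2$, that is, of
$$\sin\big((\tfrac12-\tfrac1k)\theta\big)=(1-\tfrac1k)\sin(\theta/2).$$

As $k\to\infty$, $\operatorname{Re}g(i\omega)$ tends to $\frac\omega2\cot\frac\omega2$. Hence $\theta_k$ tends to the root $2.331\ldots$ of $\tan(\theta/2)=\theta$.

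**Theorem 2.** *Let $k\ge2$.*

*(i) For every $\theta<\theta_k$ there is $\gamma>0$, depending only on $k$ and $\theta$, such that the fast loop of every design satisfying (16) is stable.*

*(ii) For every $\theta>\theta_k$ and $\gamma>0$ there is a design with $n=2$, $m=1$, $Q=I$, $h\|A\|\le\theta$ and $\tau\le\gamma$ whose fast loop is unstable.*

*(iii) With a delay of $\ell=\lfloor k/2\rfloor$ calls, statement (i) holds for every $\theta<\pi$.*

*Proof of (i) and (iii).* Choose $\theta<r<r'$, with $r'<\theta_k$ in case (i) and $r'<\pi$ in case (iii). In both cases,
$$\operatorname{Re}\big(g(i\omega)e^{-i\ell\omega/k}\big)>\tfrac12\qquad(|\omega|\le r'). \tag{20}$$
In case (i) this follows from Definition 3. In case (iii), (19) shows that the number in parentheses has modulus at least one and argument at most $\pi/4$ in absolute value.

Apply Lemma 3 with a small $\varepsilon$, and suppose that there is a critical mode, scaled so that $|u|=1$. Constants may now depend on $k$, $r$ and $r'$.

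If $|s|\ge r'$, then $w$ stays a positive distance from $\{e^{\lambda/k}:|\lambda|\le r\}$. Hence $\|Kf_s(A)\Gamma\|\le C\varepsilon<1\le|w^\ell|$, which contradicts (7).

If $|s|\le r'$, the maximum principle on a circle of radius between $r'$ and $\pi$ bounds $d_s$ uniformly. So $\|\Delta\|\le C\varepsilon\le1/2$. By (8), $|K\tilde x|\ge1/2$, and (17) gives $|\tilde x|_P^2\ge1/(8\tau)$. Since $R\succeq(1-\tau)I$, equation (9) yields
$$|g|^2-|g-w^\ell|^2+\frac{e^{2\operatorname{Re}s}-1}{8\tau}\le C(\varepsilon+\tau). \tag{21}$$
The continuous function $|g|^2-|g-w^\ell|^2$ is positive on the segment $[-ir',ir']$ by (20). There are thus $\mu,\sigma_0>0$ such that it is at least $\mu$ wherever $|s|\le r'$ and $0\le\operatorname{Re}s\le\sigma_0$. On the rest of the half-disc it is bounded, and the fraction in (21) tends to infinity uniformly as $\tau\to0$. For small $\gamma$, the left side of (21) is therefore at least $\mu$. Taking $\varepsilon$ and then $\gamma$ small gives a contradiction. ∎

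*Proof of (ii).* Let
$$A=\begin{bmatrix}\sigma&-\omega\\ \omega&\sigma\end{bmatrix},\qquad B=e_1,\qquad \lambda=\sigma+i\omega,$$
with $\sigma>0$ and $0<\omega<\pi$. Then $\|A\|=|\lambda|$. As $R\to\infty$, we have $\tau\to e^{4\sigma}-1$ by (4), and
$$F(z)\to\frac{(z-e^{-\lambda})(z-e^{-\bar\lambda})}{(z-e^{\lambda})(z-e^{\bar\lambda})}.$$
The residue of this limit at $e^\lambda$ is $2e^{\lambda-2\sigma}\sinh\sigma\,(\cosh\sigma-i\sinh\sigma\cot\omega)$. Since $\Phi_k^{-1}\Gamma_k=k^{-1}e^{-A}g(A)\Gamma$, partial fractions and (4) show that $\det\Psi_k$ tends to
$$e^{2\sigma/k}\Big[1-\frac4ke^{-2\sigma}\sinh\sigma\,\big(\cosh\sigma\operatorname{Re}g(\lambda)+\sinh\sigma\cot\omega\operatorname{Im}g(\lambda)\big)\Big]. \tag{22}$$

For $k\ge5$, fix $\omega$ with $\theta_k<\omega<\min(\theta,\pi)$. As $\sigma\to0$, (22) equals
$$1+\frac{2\sigma}k\big(1-2\operatorname{Re}g(i\omega)\big)+o(\sigma).$$
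For $k\le4$, take $\omega=\pi-\sigma$. Then $\sinh\sigma\cot\omega\to-1$ and $g(\lambda)\to\frac k2(1-e^{-i\pi/k})$, so (22) equals
$$1+\frac{2\sigma}k\Big(1+k\big(\sin\tfrac\pi k+\cos\tfrac\pi k-1\big)\Big)+o(\sigma).$$
In both cases the coefficient of $\sigma$ is positive. Choosing $\sigma$ small and then $R$ large gives $\|A\|\le\theta$, $\tau\le\gamma$ and $\det\Psi_k>1$. ∎

### D. Discussion

The optimal value function $V_i$ of an MPC need not decrease at every fast call. As in Branicky's argument [14], the switching condition of [1] does not require this.

**Corollary 1.** *Consider $M$ MPCs with a common model, called $k$ times per step without delay, each covered by Theorem 1(i) or Theorem 2(i). Let the supervisor enforce*
$$V_i(x(t'))-V_i(x(t))\le-W_i(x(t))$$
*for consecutive activation times $t<t'$ of each controller $i$, with $W_i$ continuous and positive definite. Then the origin is locally asymptotically stable.*

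*Proof.* Near the origin, $V_i(x)=|x|_{P_i}^2$ and each fast loop is exponentially stable. While one controller is active, $|x|$ is thus at most $C$ times its value at activation. By the switching condition, that value is at most $C$ times the value at the first activation of the same controller. Induction over the first activations gives $|x(t)|\le C^{2M}|x(0)|$. This proves stability and keeps small trajectories in the unconstrained region.

If switching stops, the state converges. Otherwise $W_i$ is summable over the activations of each controller $i$. So the states at activation times tend to zero, and hence so does $x(t)$. ∎

The matrix $A_Q$ is unchanged when $Q$ is multiplied by a scalar. For a bank with proportional state weights, such as the High-$Q$ and High-$R$ controllers of [1], Theorem 1 is therefore a single condition on the plant and the model step.

The results have limits. They do not address recursive feasibility away from the origin. The constants $c$ and $\gamma$ are not evaluated, and the case $\theta=\theta_k$ is left open for $k\ge5$. The examples in Theorem 2(ii) are slightly open-loop unstable, so exactness of $\theta_k$ is not claimed within the class of Hurwitz plants.

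## IV. Numerical Example

### A. Setup

We take the model step $h=0.05$ s of [1] and the oscillator from the proof of Theorem 2(ii), with eigenvalues $(0.02\pm62i)\,\mathrm s^{-1}$. Thus $\sigma=0.001$ and $\omega=3.1$, which lies between $\theta_5$ and $\pi$. We set $Q=I$ and consider the limit of large $R$, in which $\tau\approx0.004$.

### B. Results

For the listed $k$, the eigenvalues of $\Psi_k$ form a complex pair. The growth rate per model step is therefore $\frac k2\log\det\Psi_k$. Table I gives its value from (22), divided by the open-loop rate $\sigma$.

**Table I. Limits and relative growth rates**

| Calls per step $k$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| $\theta_k$ | – | $\pi$ | $\pi$ | $\pi$ | 3.09 | 2.66 |
| Growth rate$/\sigma$ | −1.00 | −0.95 | −0.46 | −0.13 | +0.08 | +0.53 |

The same MPC stabilizes the plant with up to four calls per step and fails with five. This is a worst-case example and implies nothing about the aircraft model of [1].

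## V. Conclusion

Calling a linear MPC faster than its model step can destroy local stability, even with an exact model and the Riccati terminal penalty. For arbitrary tunings, a bound on the nuclear norm of $hA_Q$ prevents this, and the bound is optimal up to a constant factor. For sufficiently low gain, the exact limit on $h\|A_Q\|$ is $\theta_k$, and a delay of about half a model step extends the guarantee to every value below $\pi$. The best constant in Theorem 1 and the behavior under active constraints remain open.
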